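\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\R}{\mathbb R}
\newcommand{\wsum}[1]{\langle #1\rangle}

\title{Exact Limits on Price-of-Anarchy Peaks and Decay\\
in Fully Used BPR Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Ambrosio recently found a single origin--destination network with costs
$a_e+b_ex^4$ whose Price of Anarchy has an interior maximum on a demand
interval where every edge carries equilibrium flow.  The certified values are
near $1.00001$.  We determine how high such a maximum can be: the supremum is
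an explicit algebraic number $\Gamma=1.6804\ldots$.  We also determine, for
every common degree $p>1$ and every $r>1$, the exact worst Price of Anarchy at
demand $r\mu_0$ among single origin--destination networks whose edges are all
active at $\mu_0$.  Unlike the classical worst case, it depends on topology.
For quartic costs, two parallel links are extremal exactly when
$r\leq1.162\ldots$.  As $r\to\infty$, the worst excess over one is
asymptotically $p$ times that of series-parallel networks, and we find the
best constant in the $1/r$ decay bound for every number of vertices.  One
family of planar generalizations of the Wheatstone network supplies the
extremal examples.
\end{abstract}

\section{Introduction}

Consider a mass $\mu>0$ of infinitesimal travelers who share an origin and a
destination.  Write $E(\mu)$ for their total travel time at Wardrop
equilibrium and $O(\mu)$ for the least possible total.  The Price of Anarchy is
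\[
 \PoA(\mu)=\frac{E(\mu)}{O(\mu)}.
\]
An edge is \emph{active} if it lies on a shortest origin--destination path at
equilibrium.  For affine costs, Cominetti, Dose, and Scarsini showed that PoA
cannot rise and then fall while the active edges stay the same \cite{CDS};
Wang, Shao, and Wu give an affine boundary maximum principle for several
demands \cite{WSW}.  D'Ambrosio showed that quartic BPR costs behave
differently \cite{DAmbrosio}.  His six-edge network is \emph{fully used},
meaning that every edge carries equilibrium flow, at all demands in $[17,24]$.
Yet $\PoA(21)\approx1.00001$ exceeds both endpoint values, by about $10^{-6}$.

How much inefficiency is compatible with full use?  Roughgarden's bound for
costs of degree $p$ is
\[
 \PoA\leq\frac1{1-\beta},\qquad \beta=\frac{p}{(p+1)^{1+1/p}},
\]
which is $2.1505\ldots$ for $p=4$ and is attained on two parallel links
\cite{Roughgarden2003}.  It does not distinguish an interior maximum from any
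other demand.  In heavy traffic, the PoA of a fixed network tends to one at a
power rate \cite{OHare,CCMS,WMCX}, but the constants in those results depend
on the instance.

We give two exact answers.  First, the heights of interior maxima in fully
used quartic networks have supremum $\Gamma=1.6804\ldots$
(Theorem~\ref{thm:peak}).  Second, if every edge is active at one demand
$\mu_0$, then $\PoA(r\mu_0)\leq\Psi_p(r)$ for an explicit function $\Psi_p$.
For each $p>1$ and $r>1$ this bound is sharp, even among networks that are
fully used throughout $[\mu_0,r\mu_0]$ (Theorem~\ref{thm:decay}).  Under the
same hypothesis,
\[
 1-\frac1{\PoA(\mu)}\leq K\,\frac{\mu_0}{\mu}\qquad(\mu>\mu_0).
\]
For quartic costs the best constant $K$ is approximately $0.535$ on
series-parallel networks, $1.219$ on networks with at most five vertices, and
$2.140$ on all networks (Theorem~\ref{thm:size}).  For affine costs all three
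constants equal $1/4$.  We are not aware of earlier sharp bounds of either
kind for nonlinear costs.

The upper bounds build on the variational-inequality method of Correa, Schulz,
and Stier-Moses \cite{CSS}, and on the use of duality to extract worst-case
instances \cite{NR,Bilo}.  The examples are relatives of Roughgarden's
generalized Braess graphs \cite{Roughgarden2006}.  The additional ingredient
is a grid that behaves exactly like a ladder with a fractional number of cross
edges.

\section{Model and optimality conditions}

A network is a finite directed multigraph with one origin, one destination,
and costs
\[
 c_e(x)=a_e+b_ex^p,\qquad a_e,b_e>0,
\]
where $p\geq1$ is real.  We identify a flow with its vector of edge loads.  At
demand $\mu$, the equilibrium $f$ and the optimum $g$ are the unique
minimizers of
\[
 \Phi(x)=\sum_e\Bigl(a_ex_e+\frac{b_e}{p+1}x_e^{p+1}\Bigr)
 \qquad\text{and}\qquad
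 C(x)=\sum_e\bigl(a_ex_e+b_ex_e^{p+1}\bigr),
\]
respectively \cite{BMW}.  Let $\lambda(\mu)$ be the equilibrium path cost, so
that $E=\mu\lambda$.  The loads are continuous in $\mu$, and
$V(\mu)=\min\Phi$ is convex and $C^1$ with $V'=\lambda$
\cite[Proposition~3.1 and Corollary~3.2]{CDS}.  The same statement for the
marginal costs shows that $O$ is $C^1$ and
\begin{equation}\label{eq:Oprime}
 \mu O'=\sum_e\bigl(a_e+(p+1)b_eg_e^p\bigr)g_e=O+p\sum_eb_eg_e^{p+1}.
\end{equation}

Call the network \emph{fully active} at $\mu$ if every edge is active.  Each
edge cost is then the increase in distance from the origin along that edge, so
the graph is acyclic and every origin--destination path is shortest.  A fully
used network is fully active.  Every flow $x$ of value $\nu$ satisfies
\begin{equation}\label{eq:VI}
 \sum_ec_e(f_e)x_e\geq\nu\lambda(\mu).
\end{equation}
Equality holds for $x=f$, and for every $x$ if the network is fully active at
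$\mu$.

Put $\kappa=(p+1)^{1/p}$ and $v_+=\max\{v,0\}$.  We repeatedly use
\begin{equation}\label{eq:beta}
 \max_{x\geq0}\,(vx-x^{p+1})=\beta v_+^{1+1/p},
 \qquad\text{attained only at }(p+1)x^p=v_+.
\end{equation}

\section{The extremal networks}

Fix a rational number $k=M/N$, with $M,N$ positive integers, and real numbers
$B,D>0$.  The network $\mathcal G(k,B,D)$ has vertices $(i,j)$ with
$0\leq i\leq N$ and $0\leq j\leq M$, origin $(0,0)$, and destination $(N,M)$.
Table~\ref{tab:edges} lists its three kinds of edges.  Each edge has a
\emph{share}, defined using the length $|\cdot|$ of an interval and the
cumulative sums
\[
 F_i(j)=\sum_{l\leq j}U_{il}\quad(0\leq i<N),\qquad F_{-1}=1,\qquad F_N=0.
\]
The shares $W_{ij}$ are nonnegative because the interval defining $U_{ij}$
moves right as $i$ grows.  Edges of share zero and isolated vertices are
deleted.

\begin{table}[ht]
\centering
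\caption{Edges of $\mathcal G(k,B,D)$.}
\label{tab:edges}
\begin{tabular}{@{}llll@{}}
\toprule
role & edge & share & cost at load $x$\\
\midrule
forward & $(i,j)\to(i+1,j)$
 & $U_{ij}=\bigl|[j,j+1]\cap[ik,(i+1)k+1]\bigr|/(k+1)$ & $B(x/U_{ij})^p/N$\\[2pt]
cross & $(i+1,j)\to(i,j+1)$
 & $R_{ij}=\bigl|[j,j+1]\cap[ik,(i+1)k]\bigr|/k$ & $D(x/R_{ij})^p/N$\\[2pt]
constant & $(i,j)\to(i,j+1)$
 & $W_{ij}=F_{i-1}(j)-F_i(j)$ & $1/N$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  vertex/.style={circle,draw,inner sep=1pt,minimum size=8mm,font=\scriptsize},
  arc/.style={-{Latex[length=2mm]},thick}
]
 \node[vertex] (a) at (0,0) {$0,0$};
 \node[vertex] (b) at (3,0) {$1,0$};
 \node[vertex] (c) at (6,0) {$2,0$};
 \node[vertex] (d) at (0,2) {$0,1$};
 \node[vertex] (e) at (3,2) {$1,1$};
 \node[vertex] (f) at (6,2) {$2,1$};
 \draw[arc] (a) -- node[below] {$2/3$} (b);
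 \draw[arc] (b) -- node[below] {$1/3$} (c);
 \draw[arc] (d) -- node[above] {$1/3$} (e);
 \draw[arc] (e) -- node[above] {$2/3$} (f);
 \draw[arc] (b) -- node[below left] {$1$} (d);
 \draw[arc] (c) -- node[above right] {$1$} (e);
 \draw[arc,dashed] (a) -- node[left] {$1/3$} (d);
 \draw[arc,dashed] (b) -- node[right] {$1/3$} (e);
 \draw[arc,dashed] (c) -- node[right] {$1/3$} (f);
\end{tikzpicture}
\caption{The network for $k=1/2$, labeled by shares.  Constant edges are dashed.}
\label{fig:grid}
\end{figure}

The graph lies in a triangulated grid, so it is planar
(Figure~\ref{fig:grid}).  It is acyclic because $i+2j$ increases along every
edge.  For $M=N=1$ it is the Wheatstone network.  Some cost coefficients
vanish, which Lemma~\ref{lem:perturb} will correct.

\subsection{Reduction to one variable}

Define
\[
 S(\mu,z)=k\mu-z+B(\mu+z)^{p+1}+Dz^{p+1}.
\]

\begin{lemma}\label{lem:grid}
In $\mathcal G(k,B,D)$ we have $O(\mu)=\min_{0\leq z\leq k\mu}S(\mu,z)$.  If
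$z\in(0,k\mu)$ solves
\begin{equation}\label{eq:balance}
 B(\mu+z)^p+Dz^p=1,
\end{equation}
then the equilibrium loads at $\mu$ are unique and positive, and
$E(\mu)=S(\mu,z)=\mu\bigl(k+B(\mu+z)^p\bigr)$.
\end{lemma}

\begin{proof}
View $U,R,W$ as load vectors supported on their own kinds of edges.  By the
definition of $W$, the vector $U+W$ is a unit flow.  So is $(k+1)U+kR$.
Indeed, for $0<i<N$, its inflow to the vertices $(i,0),\dots,(i,j)$ is
\[
 \bigl|[0,j+1]\cap[(i-1)k,ik+1]\bigr|+\bigl|[0,j]\cap[ik,(i+1)k]\bigr|,
\]
and its outflow is
\[
 \bigl|[0,j+1]\cap[ik,(i+1)k+1]\bigr|+\bigl|[0,j+1]\cap[(i-1)k,ik]\bigr|.
\]
Both equal $|[0,j+1]\cap[(i-1)k,(i+1)k+1]|$.  For $i=0$ the net outflow is one
for every $j$.  For $i=N$ the net inflow is $|[0,j+1]\cap[M,M+1]|$, which is
one for $j=M$ and zero otherwise.  Combining the two unit flows with weights
$\mu-z/k$ and $z/k$ gives the feasible flow
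\begin{equation}\label{eq:flow}
 (\mu+z)U+zR+(\mu-z/k)W,\qquad 0\leq z\leq k\mu.
\end{equation}

Now take any flow of value $\mu$, and let $Nz$ be its total load on cross
edges.  Each path advances $N$ in the first coordinate and $M$ in the second.
The total forward load is therefore $N(\mu+z)$, and the total constant load is
$N(k\mu-z)\geq0$.  Jensen's inequality, with the probability weights
$U_{ij}/N$ and $R_{ij}/N$, gives
\[
 C\geq S(\mu,z),\qquad
 \Phi\geq k\mu-z+\frac{B(\mu+z)^{p+1}+Dz^{p+1}}{p+1}.
\]
Equality holds exactly when the forward and cross loads are those of
\eqref{eq:flow}.  These determine the constant loads, since the constant edges
form a forest.  It remains to minimize over $z$.  The bound on $\Phi$ is
strictly convex and is stationary at \eqref{eq:balance}.
\end{proof}

\begin{lemma}\label{lem:perturb}
Suppose that a network with nonnegative coefficients has unique positive
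equilibrium loads and $O>0$ on a compact interval $I\subset(0,\infty)$.  All
sufficiently close positive rational coefficients give a network fully used on
$I$.  As the perturbation vanishes, its PoA converges uniformly on $I$ to the
original PoA.
\end{lemma}

\begin{proof}
Take coefficients converging to the original ones and demands
$\mu_n\to\mu\in I$.  Path flows divided by demand lie in a fixed simplex, and
both objectives are jointly continuous.  Hence the optimal costs converge, and
every limit point of the equilibrium loads is the unique original equilibrium
at $\mu$.  Compactness of $I$ makes both convergences uniform.
\end{proof}

\subsection{A five-edge example}

The smallest member of the family already has a substantial bump at the
demands used in \cite{DAmbrosio}.  Take $p=4$, $M=N=1$, $B=27^{-4}$, and
$D=(6/27)^4$, and multiply all costs by $27^4$.  The forward edges cost
$16x^4$, the cross edge costs $1296x^4$, and the constant edges cost $27^4$.
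Equation \eqref{eq:balance} becomes $(\mu+z)^4+(6z)^4=27^4$.  Its root
satisfies $0<z<4.5$ on $[17,24]$, so the network is fully used there.
Substitution gives
\[
 z(17)<4.02,\qquad z(21)>3.4,\qquad z(24)<2.5.
\]
At 21 and 24 the optimum has $z=0$, because $5\mu^4>27^4$.  At 17 the rescaled
convex function $S$ has value $10{,}393{,}920$ and slope $-81$ at $z=1$, so
$O(17)>10{,}392{,}000$.  With $E=\mu(27^4+(\mu+z)^4)$, these bounds give
\[
 \PoA(17)<1.19,\qquad \PoA(21)>1.22,\qquad \PoA(24)<1.19.
\]
By Lemma~\ref{lem:perturb}, all of this persists with positive rational
coefficients.

\section{The highest interior maximum}

In this section $p=4$.  The polynomial $4y^7-35y^4+75$ is decreasing on
$[1.3,1.301]$ and changes sign there.  Let $\gamma$ be its root in that
interval, and set
\[
 \Gamma=\frac{\gamma^3(5-\gamma^4)}{5-\gamma^3}=1.6804\ldots.
\]

\begin{theorem}\label{thm:peak}
If a quartic network is fully used at $\mu$ and $\PoA(\mu)>\Gamma$, then
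$\PoA'(\mu)<0$.  In particular, a local maximum at which the network is fully
used has height at most $\Gamma$.

Conversely, for every $\varepsilon>0$ there is a planar acyclic quartic
network with positive rational coefficients, fully used on a compact interval,
whose maximum PoA on that interval exceeds $\Gamma-\varepsilon$ and is
attained at neither endpoint.
\end{theorem}

\subsection{The upper bound}

Put $x_e=g_e/f_e$, and write $\wsum{\psi}=\sum_eb_ef_e^5\psi(x_e)$ for a
function $\psi$.  Near $\mu$ all equilibrium loads are positive and the
Hessian of $\Phi$ is positive definite.  The implicit function theorem
therefore makes $f$, $V$, and $\lambda$ smooth there.  Suppose that
$\PoA'(\mu)\geq0$.  By \eqref{eq:Oprime} and $\mu E'=E+\mu^2\lambda'$, this
says
\begin{equation}\label{eq:rising}
 4\PoA(\mu)\wsum{x^5}\leq\mu^2\lambda'.
\end{equation}

Let $m=5/\gamma^3>1$ and $v=(mg-f)/(m-1)$.  For small $|t|$, the vector $f+tv$
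is a feasible flow of value $(1+t)\mu$.  Thus $V((1+t)\mu)\leq\Phi(f+tv)$,
with equality at $t=0$.  Comparing second derivatives gives
\begin{equation}\label{eq:slope}
 \mu^2\lambda'\leq\sum_e4b_ef_e^3v_e^2=\frac{4\wsum{(mx-1)^2}}{(m-1)^2}.
\end{equation}
Optimality of $g$ gives $\sum_e(a_e+5b_eg_e^4)(f_e-g_e)\geq0$, and equality in
\eqref{eq:VI} gives $\sum_e(a_e+b_ef_e^4)(f_e-g_e)=0$.  Subtracting,
\begin{equation}\label{eq:optimal}
 \wsum{(5x^4-1)(1-x)}\geq0.
\end{equation}

\begin{lemma}\label{lem:polynomial}
For every $x\geq0$,
\[
 (mx-1)^2+(5x^4-1)(1-x)\leq(m-1)^2\,\Gamma x^5.
\]
\end{lemma}

\begin{proof}
Both sides vanish at zero.  For $x>0$ the left side is $x^5J(1/x)$, where
\[
 J(y)=m^2y^3-(2m-1)y^4+5y-5.
\]
The function $J'(y)/y^3=3m^2/y+5/y^3-4(2m-1)$ is strictly decreasing, and
$J'(\gamma)=(4\gamma^7-35\gamma^4+75)/\gamma^4=0$.  The maximum of $J$ on
$(0,\infty)$ is consequently
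\[
 J(\gamma)=\frac{(5-\gamma^3)(5-\gamma^4)}{\gamma^3}=(m-1)^2\,\Gamma.\qedhere
\]
\end{proof}

The lemma and \eqref{eq:rising}--\eqref{eq:optimal} yield
$\PoA(\mu)\wsum{x^5}\leq\Gamma\wsum{x^5}$.  Since $\wsum{x^5}>0$, the first
part of the theorem follows.

\subsection{Matching examples}

Take $B=1/5$ and $D=(5-\gamma^4)/\bigl(5(\gamma-1)^4\bigr)$.  The nonnegative
root $z(\mu)$ of \eqref{eq:balance} decreases from $z(1)=\gamma-1$ to
$z(\kappa)=0$.  For rational $k>\gamma-1$, the network $\mathcal G(k,B,D)$ is
therefore fully used on $[1,\kappa)$.  On this interval
$\partial_zS(\mu,0)=\mu^4-1\geq0$, so the optimum avoids the cross edges and
\[
 \PoA(\mu)=\frac{5k+(\mu+z(\mu))^4}{5k+\mu^4}.
\]
Differentiating \eqref{eq:balance} gives
\[
 1+z'(1)=\frac{D(\gamma-1)^3}{B\gamma^3+D(\gamma-1)^3}
 =\frac{5-\gamma^4}{5-\gamma^3}.
\]
At $\mu=1$ the numerator of PoA thus has derivative $4\Gamma$, and the
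denominator has derivative $4$.  The right derivative of PoA at 1 has the sign
of $\Gamma-\PoA(1)$.

The expression $\PoA(1)=1+(\gamma^4-1)/(5k+1)$ decreases continuously to one
as $k$ grows.  From $1.3<\gamma<1.301$ we see that it exceeds $1.74$ at
$k=\gamma-1$, whereas $1.67<\Gamma<1.69$.  Some rational $k>\gamma-1$
therefore gives $\Gamma-\varepsilon<\PoA(1)<\Gamma$.  For this $k$, PoA rises
immediately after demand 1 and tends to one as $\mu\uparrow\kappa$.  Choose
$1<\mu_1<\mu_2<\kappa$ with
\[
 \PoA(\mu_1)>\PoA(1)>\PoA(\mu_2).
\]
Lemma~\ref{lem:perturb} on $[1,\mu_2]$ completes the proof of
Theorem~\ref{thm:peak}.

\section{Exact worst-case decay}

Let $p>1$ and $r>1$, and define
\begin{equation}\label{eq:Psi}
 \Psi_p(r)=\sup_{\substack{z>0\\ rz<k<rz+r-1}}\frac{k+B(1+z)^p}{k+B},
 \qquad\text{where}\quad
 B=\frac{k^p-(rz)^p}{(k+kz)^p-(z+kz)^p}.
\end{equation}
Solving two linear equations for $B$ and $D$ shows that this is the supremum
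of the same ratio over all $k,z,B,D>0$ with
\begin{equation}\label{eq:admissible}
 B(1+z)^p+Dz^p=1,\qquad B(1+k)^p+Dk^p=r^p.
\end{equation}
If $z=\kappa-1$ and $D\downarrow0$, then $B\to1/(p+1)$ and $k\to r\kappa-1$.
Hence
\begin{equation}\label{eq:pigou}
 \Psi_p(r)\geq\frac1{1-\beta/r}.
\end{equation}
The right side is $\PoA(r)$ for Pigou's two parallel links with costs $x^p$
and $1$.  Both links are active from demand 1 onward.

\begin{theorem}\label{thm:decay}
Let $p>1$ and $r>1$.  If a network is fully active at $\mu_0$, then
$\PoA(r\mu_0)\leq\Psi_p(r)$.  For every $\varepsilon>0$ there is a planar
acyclic network with positive rational coefficients that is fully used
throughout $[1/r,1]$ and has $\PoA(1)>\Psi_p(r)-\varepsilon$.
\end{theorem}

We write $q=1/r$ throughout the proof.

\subsection{Matching examples}

Take a positive solution of \eqref{eq:admissible} and a rational $k'>k$.  The
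root of \eqref{eq:balance} decreases from $kq$ at demand $q$ to $z$ at demand
1.  It thus lies in $(0,k'\mu)$ on $[q,1]$, and $\mathcal G(k',B,D)$ is fully
used there.  Since $O(1)\leq S(1,0)=k'+B$,
\[
 \PoA(1)\geq\frac{k'+B(1+z)^p}{k'+B}.
\]
Letting $k'\downarrow k$ and applying Lemma~\ref{lem:perturb} proves the
second assertion.

\subsection{An edgewise certificate}

Let $u$ be the equilibrium at $\mu_0$, with path cost $\lambda_0$.  Let
$f,g,\lambda,E,O$ refer to $\mu=r\mu_0$.  For a scalar triple
$(u,f,g)\in\R_{\geq0}^3$, put $\delta=f^p-u^p$ and
\[
 L=g(f^p-g^p),\qquad G_1=\delta(g-f),\qquad G_2=\delta(u-qf),\qquad
 Q=u^{p+1}+q\delta f.
\]
These four functions are homogeneous of degree $p+1$, and $Q>0$ unless
$u=f=0$.  In this section $\wsum{\cdot}$ denotes a weighted sum over triples.
For the network, the triples are $(u_e,f_e,g_e)$ and the weights are $b_e$.

We have $b_e\delta_e=c_e(f_e)-c_e(u_e)$.  Applying \eqref{eq:VI} at $\mu$, and
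with equality at $\mu_0$, gives
\[
 \wsum{\delta f}=\mu(\lambda-\lambda_0),\qquad
 \wsum{\delta g}\geq\mu(\lambda-\lambda_0),\qquad
 \wsum{\delta u}\geq\mu_0(\lambda-\lambda_0).
\]
Also $\wsum{u^{p+1}}\leq\mu_0\lambda_0$ and $E\leq\sum_ec_e(f_e)g_e$.
Consequently,
\begin{equation}\label{eq:moments}
 E-O\leq\wsum L,\qquad \wsum{G_1}\geq0,\qquad \wsum{G_2}\geq0,\qquad
 \wsum Q\leq qE.
\end{equation}
It follows that $1-1/\PoA(\mu)\leq qK$ whenever $\sigma,\tau\geq0$ and $K>0$
satisfy
\begin{equation}\label{eq:certificate}
 H:=L+\sigma G_1+\tau G_2-KQ\leq0\quad\text{on }\R_{\geq0}^3.
\end{equation}

If $f=0$, then $H<0$ except at the origin.  Otherwise scale the triple to
$f=1$ and put $y=u^p$.  By \eqref{eq:beta}, the maximum of $H$ over $g$ is
attained only at $(p+1)g^p=(1+\sigma-\sigma y)_+$, and it equals
\begin{equation}\label{eq:h}
 h(y)=\beta(1+\sigma-\sigma y)_+^{1+1/p}
 +\bigl(\sigma+(\tau+K)q\bigr)(y-1)+\tau y^{1/p}-(\tau+K)y^{1+1/p}.
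\end{equation}
Thus \eqref{eq:certificate} is equivalent to $h\leq0$ on $[0,\infty)$.  The
function $h$ is $C^1$ on $(0,\infty)$.  Set $y_c=1+1/\sigma$, with
$y_c=\infty$ if $\sigma=0$.

\begin{lemma}\label{lem:shape}
There is $y_0\in[0,y_c]$ such that $h$ is strictly concave between $0$ and
$y_0$, strictly convex between $y_0$ and $y_c$, and strictly concave beyond
$y_c$.  If $h\leq0$, then $h$ has at most one zero in $[0,y_c)$ and at most
one in $[y_c,\infty)$.
\end{lemma}

\begin{proof}
On $(0,y_c)$,
\[
 p^2h''(y)=(p+1)\beta\sigma^2(1+\sigma-\sigma y)^{1/p-1}
 -(p-1)\tau y^{1/p-2}-(p+1)(\tau+K)y^{1/p-1}.
\]
This is strictly increasing because $p>1$.  Beyond $y_c$ the first term is
absent, so $h''<0$.  If $h\leq0$, every zero is a maximum.  There is at most
one in each concave part, and none inside the convex part.
\end{proof}

\subsection{Two kinds of edges are extremal}

We now choose the best certificate and show that it satisfies
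$qK\leq1-1/\Psi_p(r)$.  Define the convex function
\[
 \mathcal K(\sigma,\tau)=\max_{Q=1}\,(L+\sigma G_1+\tau G_2).
\]
The condition $Q=1$ confines $(u,f)$ to a compact set.  For bounded
$(\sigma,\tau)$ the maximizing $g$ is also bounded, by \eqref{eq:beta}.  So
$\mathcal K$ is locally a maximum of affine functions over a compact set, and
its subdifferential is the convex hull of the vectors $(G_1,G_2)$ at the
maximizers \cite[Chapter~D]{HL}.  A triple with $q<u<f=1<g$ has $G_1,G_2>0$,
so $\mathcal K$ is coercive on the nonnegative quadrant.

Let $(\sigma,\tau)$ minimize $\mathcal K$ on that quadrant, and let $K$ be the
minimum.  The triple $(1,1,1/\kappa)$ shows that $K\geq\beta$, and
\eqref{eq:certificate} holds.  If $K=\beta$, we are done by \eqref{eq:pigou}.
Assume that $K>\beta$, so that $h(1)<0$.

The optimality conditions for $(\sigma,\tau)$ supply finitely many nonzero
triples with $H=0$, and positive weights on them, such that
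\begin{equation}\label{eq:KKT}
 \wsum{G_1}\geq0,\qquad \wsum{G_2}\geq0,\qquad
 \sigma\wsum{G_1}=\tau\wsum{G_2}=0.
\end{equation}
For the rest of this subsection the brackets refer to these triples.  In
particular, $\wsum L=K\wsum Q>0$.  Multiplying a triple by $t>0$ and its
weight by $t^{-p-1}$ changes none of these sums, so we first normalize each
triple to $f=1$.  By Lemma~\ref{lem:shape} at most two distinct triples remain:
a first with $y<y_c$ and $g>0$, and a second with $y\geq y_c$ and $g=0$.

Any triple with $y>1$ has $G_2<0$, and $y=1$ is not a zero of $h$.  By
\eqref{eq:KKT}, the first triple is therefore present and has $q\leq u<1$.  We
exclude three degenerate cases.

If $\sigma=0$, the first triple is the only one and has $g=1/\kappa<1$.  Then
$\wsum{G_1}<0$, a contradiction.  Hence $\sigma>0$ and $\wsum{G_1}=0$.  This
gives $\wsum\delta=\wsum{\delta g}>0$, since only the first triple contributes
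to $\wsum{\delta g}$.

If $\tau=0$, the condition $h'(y)=0$ at each triple reads
\[
 \sigma(1-g)+Kq=K(1+1/p)u.
\]
Multiplying by $\delta$ and summing gives
$q\wsum\delta=(1+1/p)\wsum{\delta u}$.  Then
$\wsum{G_2}=-q\wsum\delta/(p+1)<0$, a contradiction.  Hence $\tau>0$ and
$\wsum{G_2}=0$.

If the second triple is absent, $\wsum{G_1}=0$ forces $g=1$ in the first.
Then $\wsum L=0$, again a contradiction.

Both triples are thus present, with $\delta_1>0>\delta_2$.  Call their weights
$B$ and $D$.  Rescale the first triple to have $g=1$, and then the second so
that $B\delta_1=-D\delta_2$.  Write the second triple as $(kq,z,0)$, with
$k,z>0$.  The equations $\wsum{G_1}=\wsum{G_2}=0$ say that the first is
$((1+k)q,\,1+z,\,1)$.  Finally, multiply both weights by a common factor so
that $B(1+z)^p+Dz^p=1$.  The identity $B\delta_1+D\delta_2=0$ is now the
second equation of \eqref{eq:admissible}.  Substitution gives
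\[
 \wsum L=B\bigl((1+z)^p-1\bigr),\qquad
 \wsum Q=kq+qB\bigl((1+k)q\bigr)^p+qB\delta_1=q\bigl(k+B(1+z)^p\bigr).
\]
Therefore
\[
 qK=1-\frac{k+B}{k+B(1+z)^p}\leq1-\frac1{\Psi_p(r)},
\]
which proves Theorem~\ref{thm:decay}.

\subsection{When two links are worst}

Let $p=4$.  Let $\xi\in(1.28,1.29)$ be the unique positive root of
$\xi^4-1=4(1-1/\kappa)\xi$, and put
\[
 q_*=\kappa-(\kappa-1)\xi,\qquad r_*=1/q_*=1.162\ldots.
\]

\begin{proposition}\label{prop:threshold}
For $r>1$, the equality $\Psi_4(r)=1/(1-\beta/r)$ holds if and only if
$r\leq r_*$.
\end{proposition}

\begin{proof}
Fix $z=\kappa-1$ in \eqref{eq:admissible}, and regard $B$ and $k$ as functions
of $D$ near zero.  The ratio in \eqref{eq:Psi} is then $(k+5B)/(k+B)$, which
increases with $B/k$.  With $\zeta=(\kappa-q)/(\kappa-1)$, implicit
differentiation gives
\[
 \frac{d}{dD}\log\frac Bk\,\Big|_{D=0}
 =z^4\left(\frac{\zeta^4-1}{4(1-1/\kappa)\zeta}-1\right).
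\]
If $r>r_*$, then $\zeta>\xi$ and this derivative is positive.  So
\eqref{eq:pigou} is strict.

For the converse, we construct a certificate with $K=\beta$ at $q=q_*$.  For
$u>1$, the function $\varphi(u)=\beta u^5/(u^4-1)$ is at least one, by
\eqref{eq:beta}.  Let $c-\tau u$ be its tangent at $\xi$, and put
$\sigma=\kappa(c-\tau)-1$.  The bounds on $\xi$ give
\[
 \tau=\frac{\beta\xi^4(5-\xi^4)}{(\xi^4-1)^2}>1,\qquad
 c-\tau=\varphi(\xi)+\tau(\xi-1)>1.28.
\]
Thus $\sigma>0.9$ and $\xi^4>y_c$.  Since $\kappa\beta=4/5$ and
$c-(\tau+\beta)\xi=\beta\xi/(\xi^4-1)$,
\[
 \sigma+(\tau+\beta)q_*-c=\frac{(\kappa-1)\beta\xi}{\xi^4-1}-\frac15=0.
\]
Formula \eqref{eq:h} now gives $h(1)=h'(1)=0$, and
$h(u^4)=(u^4-1)(c-\tau u-\varphi(u))$ for $u^4\geq y_c$.  Hence $h$ has a
double zero at $\xi^4$, and concavity gives $h\leq0$ on $[y_c,\infty)$.  In
Lemma~\ref{lem:shape} we must have $y_0>1$, since otherwise strict convexity
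would give $h(y_c)>0$.  So $h\leq0$ on $[0,y_0]$ by concavity, and on
$[y_0,y_c]$ by convexity.

Now take a network fully active at $\mu_0$, with $q=\mu_0/\mu\geq q_*$.  Its
edges satisfy $\wsum{\delta f}=\mu(\lambda-\lambda_0)\geq0$.  Replacing $q$ by
$q_*$ in the definitions of $G_2$ and $Q$ therefore preserves
$\wsum{G_2}\geq0$ and $\wsum Q\leq qE$.  The certificate gives
$1-1/\PoA(\mu)\leq\beta q$.  The sharpness of Theorem~\ref{thm:decay} turns
this into equality in \eqref{eq:pigou}.
\end{proof}

\section{A cross-edge mechanism}

The grids beat parallel links because their cross edges lose load as demand
grows.  The number of separate such stretches along a route controls the size
of the effect.  For $\theta\leq1$ and integers $j\geq1$, put
\[
 \eta(\theta)=p\theta(1-\theta)^{1/p}
 +\beta\bigl(1-(p+1)\theta\bigr)_+^{1+1/p},\qquad
 K_j=\max_{0\leq\theta\leq1}\frac{\eta(\theta)}{1+\theta/j}.
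\]

\begin{theorem}\label{thm:size}
Let $p\geq1$.  Among networks fully active at $\mu_0$, the least constant $K$
such that
\[
 1-\frac1{\PoA(\mu)}\leq K\,\frac{\mu_0}{\mu}\qquad\text{for all }\mu>\mu_0
\]
is $\beta$ for series-parallel networks, $K_{\lfloor n/2\rfloor-1}$ for
networks with at most $n$ vertices $(n\geq4)$, and $p\beta$ for all networks.
The constants are the same if full use is required throughout $[\mu_0,\mu]$.
For $p>1$, moreover, $r(\Psi_p(r)-1)\to p\beta$ as $r\to\infty$.
\end{theorem}

\begin{proof}
For $\theta<1/(p+1)$, define $x>0$ by $x^p=(1/(p+1)-\theta)/(1-\theta)$.
Differentiation and Bernoulli's inequality give
\[
 \eta'(\theta)=\frac{p+1}{p}(1-\theta)^{1/p}(x^p-px+p-1)\geq0.
\]
Hence $\eta(\theta)\leq\eta(0)=\beta\leq K_j$ for $\theta\leq0$.  The maximum
of $\eta$ is attained on $[1/(p+1),1]$, where \eqref{eq:beta} shows that it is
$p\beta$.  Thus $K_j\uparrow p\beta$.

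The inequalities \eqref{eq:moments} are also valid for $p=1$, and they give
$E-O\leq\wsum{L+pG_1}$.  Maximize each term over $g_e$ using \eqref{eq:beta}.
Edges with $u_e=0$ contribute at most zero, so
\begin{equation}\label{eq:eta}
 E-O\leq\sum_{e:\,u_e>0}b_eu_e^{p+1}\eta(\theta_e),\qquad
 \theta_e=1-(f_e/u_e)^p.
\end{equation}
In a series-parallel network, equilibrium loads are nondecreasing in demand
\cite[Proposition~3.10]{CDS}.  Every $\theta_e$ is then nonpositive, and
$E-O\leq\beta\mu_0\lambda_0\leq\beta\mu_0\lambda$.  Dividing by $E=\mu\lambda$
gives the first upper bound.

For a network with at most $n$ vertices, let $j=\lfloor n/2\rfloor-1$.  We
claim that every origin--destination path $P$ satisfies
\begin{equation}\label{eq:runs}
 \sum_{e\in P}\bigl(c_e(u_e)-c_e(f_e)\bigr)_+\leq j(\lambda-\lambda_0).
\end{equation}
The argument adapts the distance-label method of \cite{Roughgarden2006,LRTW}.
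Let $\pi(v)$ be the distance from the origin to $v$ at demand $\mu$, minus
that distance at $\mu_0$.  For each edge $e=(v,w)$, full activity at $\mu_0$
gives $\pi(w)-\pi(v)\leq c_e(f_e)-c_e(u_e)$, with equality if $f_e>0$.  Keep
the edges with $f_e>u_e$, reverse those with $f_e<u_e$, and discard the rest.
Then $\pi$ strictly increases along every resulting arc, so $|f-u|$ is an
acyclic origin--destination flow on these arcs.  Each arc lies on a path of
that flow, and its endpoints consequently have $0\leq\pi\leq\lambda-\lambda_0$.

Split the edges of $P$ with $f_e<u_e$ into maximal consecutive runs.  By
telescoping, each run contributes at most $\lambda-\lambda_0$ to
\eqref{eq:runs}.  Since $\pi$ decreases along a run, it can neither start at
the origin nor end at the destination.  Distinct runs are vertex-disjoint, so
there are at most $\lfloor(n-2)/2\rfloor=j$ of them.  This proves
\eqref{eq:runs}.

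Insert $\eta(\theta)\leq K_j(1+\theta_+/j)$ into \eqref{eq:eta} and decompose
$u$ into paths.  This gives
\[
 E-O\leq K_j\sum_eu_e\Bigl(b_eu_e^p+\frac{(c_e(u_e)-c_e(f_e))_+}{j}\Bigr)
 \leq K_j\mu_0\bigl(\lambda_0+(\lambda-\lambda_0)\bigr)=K_j\mu_0\lambda,
\]
and the other two upper bounds follow.

Pigou's network with $\mu_0\downarrow1$, perturbed by
Lemma~\ref{lem:perturb}, shows that $\beta$ is optimal.  For $K_j$, take the
grid with $N=1$ and $M=j$, which has $2j+2\leq n$ vertices.  Fix
$\theta\in(0,1)$ and $r>1$, and set
\[
 D=j^{-p},\qquad z=j(1-\theta)^{1/p},\qquad B=\frac{\theta}{(r+z)^p},\qquad
 \bar z=j\Bigl(\frac1{p+1}-\theta\Bigr)_+^{1/p}.
\]
The root of \eqref{eq:balance} is $z$ at demand $r$ and lies in $[z,j)$ on
$[1,r]$.  The network is therefore fully used on $[1,r]$, and
$E(r)=r(j+\theta)$.  As $r\to\infty$,
\[
 E(r)-O(r)\geq S(r,z)-S(r,\bar z)\longrightarrow
 (z-\bar z)\bigl((p+1)\theta-1\bigr)+D(z^{p+1}-\bar z^{p+1})=j\eta(\theta).
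\]
Thus $\liminf r(1-1/\PoA(r))\geq\eta(\theta)/(1+\theta/j)$ along this family.
Apply Lemma~\ref{lem:perturb}, and take the supremum first over $\theta$ and
then over $j$.  This shows that $K_j$ and $p\beta$ are optimal.  The examples
exist for every large $r$, so Theorem~\ref{thm:decay} gives the stated limit
for $\Psi_p$.
\end{proof}

For $p=4$, the maximum defining $K_1$ occurs at $\theta=(\sqrt{41}-5)/2$ and
is approximately $1.219$.  One cross edge thus more than doubles the
series-parallel constant.

\section{Reproducibility and scope}

No step relies on a computer certificate.  The numerical inequalities used in
the proofs follow by substituting the displayed rational bounds, together with
$1.495<5^{1/4}<1.496$.

All results concern one origin--destination pair and one common degree.  The
upper bound of Theorem~\ref{thm:peak} assumes that every edge carries flow, as
in the example of \cite{DAmbrosio}.  The decay bounds assume that every edge
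is active at $\mu_0$.  They fail if the active network is merely constant:
Pigou's network has one active link on $(0,1)$, and its PoA approaches
$1/(1-\beta)$ at the right end of that interval.

Theorem~\ref{thm:peak} determines the greatest height of an interior maximum,
but not the greatest margin by which it can exceed both endpoint values.  The
constants $K_j$ are approached as $\mu/\mu_0\to\infty$; we do not determine
the worst case when both the number of vertices and the demand ratio are
fixed.

\end{document}
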